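\documentclass[10pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\FT}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\RVL}{\operatorname{RVL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[A short existence proof for optimal structures]{Real order total variation in image processing: a short existence proof for optimal structures}
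\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Lu proposed a bilevel scheme that learns the weights, the two real orders and the anisotropy exponents of a regularizer $\RVL$. Their main theorem asserts that the scheme always has a solution. We give a short, self-contained proof of this theorem with one correction: at integer orders, the one-sided limits of the model must also be admitted. The correction does not change the optimal value, and the proof covers the whole training ground, vanishing weights included. It rests on a one-sided comparison of seminorms, and needs no compactness or approximation theorem for functions of bounded variation. Finally, we show that the correction is unavoidable: the statement as printed fails in every dimension and for every box-constraint $T\ge2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

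In \cite{LL1}, Liu and Lu studied a total variation $TV^r$ of real order $r$ on $Q=(0,1)^N$, built on Riemann--Liouville derivatives. In \cite{LL2} they combined it with an infimal convolution to obtain a regularizer $\RVL^{r,\kappa}_{\alpha,p}$, which we recall in Definition \ref{def:rvl}. Its parameters are learned from a corrupted image $u_\eta\in L^2(Q)$ and a clean image $u_c\in L^2(Q)$ by the following \emph{bilevel training scheme} $\FT$:
\begin{align}
\text{Level 1. }\quad&(\alpha_\T,r_\T,p_\T)\in\argmin\big\{\norm{u_{\alpha,r,p}-u_c}_{L^2(Q)}^2:\ (\alpha,r,p)\in\T\big\},\tag{$\FT$-L1}\label{L1}\\
\text{Level 2. }\quad&u_{\alpha,r,p}:=\argmin_{u\in H_0^{\lfloor r_1\rfloor+1}(Q)}\big\{\norm{u-u_\eta}_{L^2(Q)}^2+\RVL^{r,\kappa}_{\alpha,p}(u)+\kappa H^{\lfloor r_1\rfloor+1}(u)\big\}.\tag{$\FT$-L2}\label{L2}
\end{align}
Here:
\begin{itemize}
\item $\alpha$ lists the weights, $r=(r_1,r_2)$ the primal and auxiliary orders, and $p$ the exponents of the pointwise $\ell^p$ norms;
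\item $\kappa>0$ is fixed, and $\kappa H^m$ is a Sobolev penalty of order $m$, called the Huber-regularization;
\item the \emph{training ground} $\T$ is the box
\begin{equation}\label{box}
[0,T]^{T+1}\times[1,T]^2\times[1,+\infty]^{T+1},\qquad T\in\N,\ T\ge1,
\end{equation}
or, more generally, any nonempty compact subset of it;
\item the infimum in \eqref{L1} is called the \emph{minimum assessment value} (MAV).
\end{itemize}

The main theorem of \cite{LL2} (Theorems 1.1 and 3.30 there) states that $\FT$ has a solution. The argument passes through four successive $\Gamma$-convergence statements. It imports compactness and approximation results from \cite{LL1} and \cite{DFL}, and it treats vanishing weights separately. We know of no other proof, and our purpose is to give a short one.

The statement has to be corrected first. As $r_1\nearrow2$, the penalty in \eqref{L2} remains $\kappa H^2$, while at $r_1=2$ it is $\kappa H^3$. The formula for $\RVL$ likewise changes at integer values of $r_2$. A minimizing sequence may therefore approach a model that $\FT$ does not contain. We write $\widehat\FT$ for the scheme in which these one-sided limit models also compete; they are given explicitly in Section \ref{sec:scheme}. This is close to the usage in the proofs of \cite{LL2}, where $r\in[1,2]$ is written as $1+s$ with $s\in[0,1]$, and the space $H_0^2(Q)$ is used for all $1\le r_1\le2$.

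Call a point of $\T$ \emph{regular} if $\lfloor r_1\rfloor$, $\lfloor r_2\rfloor$ and the indicator function of $\{r_2=1\}$ are constant on a neighborhood of that point in $\T$. Every point at which neither order is an integer is regular. Our results are the following.

\begin{theorem}[see Theorem \ref{thm:main}]\label{thm:intro}
For every training ground $\T$ and all $u_\eta,u_c\in L^2(Q)$, the scheme $\widehat\FT$ has a solution. Its parameters $(\alpha_\T,r_\T,p_\T)$ lie in $\T$, and its reconstructed image attains the MAV of $\FT$. If $(\alpha_\T,r_\T,p_\T)$ is regular, then it solves $\FT$ itself and that image is $u_{\alpha_\T,r_\T,p_\T}$.
\end{theorem}

\begin{theorem}[see Theorem \ref{thm:counter}]\label{thm:intro2}
For all $N\ge1$, $\kappa>0$ and $T\ge2$ there are $u_\eta,u_c\in BV(Q)\cap L^2(Q)$ for which the uncorrected scheme $\FT$ has no solution on the box \eqref{box}.
\end{theorem}

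Thus the literal statement in \cite{LL2} holds on the box only for $T=1$. Among the repairs that enlarge the set of reconstructed images, Theorem \ref{thm:intro} is the smallest possible (Remark \ref{rem:minimal}). Its proof has three steps.
\begin{enumerate}[Step 1.]
\item (Section \ref{sec:formula}) We minimize out all auxiliary fields except the last. What remains is a continuous seminorm on $L^2$, which is automatically weakly lower semicontinuous.
\item (Section \ref{sec:conv}) When the parameters converge, these seminorms are eventually at least $\tau$ times the limiting one, for any $\tau<1$. This one-sided bound survives when weights tend to zero, and it gives the liminf inequality. The limsup inequality holds along constant sequences.
\item (Section \ref{sec:scheme}) The reconstructed image is then a continuous function on a compact set, and Weierstrass' theorem applies.
\end{enumerate}

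Several ingredients come from earlier work. Deducing the existence of optimal parameters from liminf and limsup inequalities is standard; see \cite{DL} for real orders in one dimension and \cite{DFL} for varying differential operators. Vanishing weights are studied in \cite{DSV,BCH}, and the competitor we use when the last weight vanishes is the one in \cite[Example 2.3]{DSV}. The exponents $p$ are handled by comparing $\ell^p$ norms, as in \cite[Proposition 3.13]{LL2}; see also \cite{LS}. The idea of adjoining limit models to a bilevel scheme is developed by Davoli, Ferreira, Kreisbeck and Sch\"onberger \cite{DFKS}, whose abstract theorem takes the convergence of the regularizers as a hypothesis. Our simplification lies in Steps 1 and 2, which prove that convergence without estimating the intermediate fields at all. No result of these papers is used below.

Section \ref{sec:prelim} fixes the notation and proves the one fact about fractional derivatives that we need. Section \ref{sec:main} proves Theorem \ref{thm:intro}. Section \ref{sec:counter}, on which that proof does not depend, contains the counterexample.

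\section{Notation and preliminary results}\label{sec:prelim}

Functions may have any finite number of components. We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(Q)$, and $\nabla^mu$ for the array of all $N^m$ partial derivatives of integer order $m$. In \cite{LL2} the functional $H^m$ is treated as a seminorm, while in \cite{DSV}, on which it is modeled, it is quadratic. To cover both, we fix $q\in\{1,2\}$ and set
\[
H^m(u):=\norm{\nabla^mu}^q .
\]
By Poincar\'e's inequality
\begin{equation}\label{poincare}
\pi\norm{z}\le\norm{\nabla z},\qquad z\in H_0^1(Q),
\end{equation}
the quantity $\norm{\nabla^mu}$ is an equivalent norm on $H_0^m(Q)$.

\subsection{Riemann--Liouville derivatives}
For $w\in L^2(Q)$, $1\le i\le N$ and $0<t\le1$, let
\[
I_i^tw(x):=\frac1{\Gamma(t)}\int_0^{x_i}y^{t-1}w(x-ye_i)\,dy,\qquad I_i^0w:=w .
\]
With the normalization of \cite{LL1,LL2}, the left-sided gradient of order $s\in[0,1]$ of $z\in H_0^1(Q)$ is
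\[
D^sz:=c_s\big(I_i^{1-s}\partial_iz\big)_{i=1}^N,\qquad c_s:=(1-1/N)s+1/N\le1 .
\]
In particular $D^1=\nabla$. The next lemma is a form of the classical strong continuity of fractional integrals \cite[Theorem 2.6]{SKM}.

\begin{lemma}\label{lem:frac}
Let $s_n\to s$ in $[0,1]$ and $z_n\wto z$ in $H_0^1(Q)$. Then, in $L^2(Q)$,
\[
D^{s_n}z\to D^sz\quad\text{and}\quad D^{s_n}z_n\wto D^sz .
\]
\end{lemma}

\begin{proof}
Extend $w\in L^2(Q)$ by zero. The substitution $y=\rho^{1/t}$ gives
\begin{equation}\label{average}
I_i^tw(x)=\frac1{\Gamma(1+t)}\int_0^1w(x-\rho^{1/t}e_i)\,d\rho,\qquad x\in Q .
\end{equation}
This also holds for $t=0$ if we put $\rho^{1/0}:=0$, and then $t\mapsto\rho^{1/t}$ is continuous on $[0,1]$ for each $\rho\in(0,1)$. Translations act isometrically and continuously on $L^2(\R^N)$. Hence $I_i^t$ is bounded and, by dominated convergence, $t\mapsto I_i^tw$ is continuous from $[0,1]$ to $L^2(Q)$. This proves the first claim.

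The adjoint $(I_i^t)^*$ is given by \eqref{average} with $+$ in place of $-$, so $t\mapsto(I_i^t)^*w$ is continuous too. Therefore
\[
\langle I_i^{1-s_n}\partial_iz_n,w\rangle=\langle\partial_iz_n,(I_i^{1-s_n})^*w\rangle\to\langle I_i^{1-s}\partial_iz,w\rangle .\qedhere
\]
\end{proof}

\subsection{Real order total variation and the regularizer $\RVL$}
We give $[1,+\infty]$ the topology of the coordinate $1/p$, and $p^*$ denotes the conjugate exponent. For a finite $\R^d$-valued measure $\mu$ on $Q$, let
\[
\abs{\mu}_p:=\sup\Big\{\int_Q\varphi\cdot d\mu:\ \varphi\in C_c^\infty(Q;\R^d),\ \abs{\varphi}_{\ell^{p^*}}\le1\Big\}.
\]
For a function $w$ this equals $\int_Q\abs{w}_{\ell^p}\,dx$. The usual inequalities between the $\ell^p$ norms on $\R^d$ give, for $p,p'\in[1,+\infty]$,
\begin{equation}\label{lp}
\abs{\mu}_{p'}\ge d^{-\abs{1/p-1/p'}}\abs{\mu}_p,\qquad\abs{w}_p\le\abs{w}_1\le\sqrt d\,\norm{w}.
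\end{equation}

In \cite{LL1,LL2}, the derivative and the total variation of order $j+s$, with $j\ge0$ an integer and $0\le s<1$, are defined by testing against $\operatorname{div}^s\operatorname{div}^j\varphi$, where $\operatorname{div}^s\psi=-c_s\sum_i\partial_i(I_i^{1-s})^*\psi_i$. On test functions, $(I_i^{1-s})^*$ commutes with derivatives and takes values in $C^\infty(\bar Q)$. For $u\in H_0^{j+1}(Q)$, integration by parts therefore gives
\[
\langle u,\operatorname{div}^s\operatorname{div}^j\varphi\rangle=(-1)^j\langle D^s\nabla^ju,\varphi\rangle .
\]
So the derivative of order $j+s$ is the $L^2$ function $D^s\nabla^ju$, and $TV_{\ell^p}^{j+s}(u)=\abs{D^s\nabla^ju}_p$. In this notation, \cite[Definition 3.27]{LL2} reads as follows.

\begin{define}[The regularizer $\RVL$]\label{def:rvl}
Write $r_1=j+\sigma$ and $r_2=k+s$, with $j,k\in\N$ and $\sigma,s\in[0,1)$. Let $u\in H_0^{j+1}(Q)$ and $w:=D^\sigma\nabla^ju$.
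\begin{enumerate}[C{a}se 1.]
\item If $k=1$, then $\RVL^{r,\kappa}_{\alpha,p}(u)$ is the infimum over $v_0\in H_0^1(Q)$ of
\[
\alpha_0\abs{w-sv_0}_{p_0}+\alpha_1s\big[\abs{D^sv_0}_{p_1}+\kappa H^1(v_0)\big].
\]
\item If $k\ge2$, it is the infimum over $v_0,\dots,v_{k-2}\in BV(Q)$ and $v_{k-1}\in H_0^1(Q)$ of
\[
\alpha_0\abs{w-v_0}_{p_0}+\sum_{i=1}^{k-1}\alpha_i\abs{\nabla v_{i-1}-v_i}_{p_i}+\alpha_k\big[\abs{D^sv_{k-1}}_{p_k}+\kappa H^1(v_{k-1})\big].
\]
\end{enumerate}
Each $v_i$ has the number of components that these formulas require. The entries of $\alpha=(\alpha_0,\dots,\alpha_T)$ and $p=(p_0,\dots,p_T)$ with index above $k$ are not used.
\end{define}

\section{Convergence of the regularizers and the training scheme}\label{sec:main}

\subsection{One formula for all parameters}\label{sec:formula}
We let the fractional parts range over the closed unit interval, and we give the weight of $H^1(v_{k-1})$ its own name.

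\begin{define}[Structures]\label{def:structure}
A \emph{structure} is a list $\theta=(j,k,\sigma,s,\alpha,p,\beta)$ with
\[
j,k\in\{1,\dots,T\},\quad\sigma,s\in[0,1],\quad\alpha\in[0,T]^{T+1},\quad p\in[1,+\infty]^{T+1},\quad\kappa\alpha_k\le\beta\le+\infty .
\]
With the product topology, the structures form a compact metrizable space $\Theta$. For $w,z,y\in L^2(Q)$, set
\begin{equation}\label{S}
S_\theta(w,z,y):=\inf_{\substack{v_0,\dots,v_{k-2}\in BV(Q)\\ v_{k-1}=z}}\Big\{\alpha_0\abs{w-v_0}_{p_0}+\sum_{i=1}^{k-1}\alpha_i\abs{\nabla v_{i-1}-v_i}_{p_i}+\alpha_k\abs{y}_{p_k}\Big\}.
\end{equation}
For $k=1$ this means $\alpha_0\abs{w-z}_{p_0}+\alpha_1\abs{y}_{p_1}$. For $u\in H_0^{j+1}(Q)$, with the convention $\infty\cdot0=0$, set
\begin{align}
R_\theta(u)&:=\inf_{z\in H_0^1(Q)}\big\{S_\theta(D^\sigma\nabla^ju,z,D^sz)+\beta H^1(z)\big\},\label{R}\\
\I_\theta(u)&:=\norm{u-u_\eta}^2+R_\theta(u)+\kappa H^{j+1}(u).\notag
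\end{align}
\end{define}

The function $S_\theta$ is a seminorm, because it arises from a seminorm by minimizing over some of the variables. Taking $v_0=\dots=v_{k-2}=0$ and using \eqref{lp}, we get
\[
S_\theta(w,z,y)\le C\big(\norm{w}+\norm{z}+\norm{y}\big).
\]
Thus $S_\theta$ is convex and continuous, and consequently
\begin{equation}\label{wlsc}
S_\theta\text{ is weakly lower semicontinuous on }L^2\times L^2\times L^2 .
\end{equation}
It also follows that $R_\theta$ is convex, finite and nonnegative, with $R_\theta(0)=0$.

To a point $(\alpha,r,p)$ of the box we assign the structure $\iota(\alpha,r,p)$ that has $j,k,\sigma,s$ as in Definition \ref{def:rvl} and
\begin{equation}\label{beta}
\beta:=\begin{cases}
+\infty&\text{if }r_2=1,\\
\kappa\alpha_1s^{1-q}&\text{if }1<r_2<2,\\
\kappa\alpha_k&\text{if }r_2\ge2 .
\end{cases}
\end{equation}
Then
\begin{equation}\label{same}
R_{\iota(\alpha,r,p)}=\RVL^{r,\kappa}_{\alpha,p}.
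\end{equation}
Indeed, for $r_2=1$ both sides equal $\alpha_0\abs{D^\sigma\nabla^ju}_{p_0}$. For $1<r_2<2$, substitute $z=sv_0$. For $r_2\ge2$, the two definitions are the same.

\subsection{The liminf and limsup inequalities}\label{sec:conv}
Along a convergent sequence of structures, the integers $j$ and $k$ are eventually constant. We always discard the terms before that point.

\begin{proposition}\label{prop:conv}
Let $\theta_n\to\theta$ in $\Theta$ and $u\in H_0^{j+1}(Q)$.
\begin{enumerate}
\item[{\rm(LI)}] If $u_n\wto u$ in $H_0^{j+1}(Q)$, then $R_\theta(u)\le\liminf_nR_{\theta_n}(u_n)$.
\item[{\rm(LS)}] $\limsup_nR_{\theta_n}(u)\le R_\theta(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $u$, $z$ and $v_0,\dots,v_{k-2}$. By Lemma \ref{lem:frac} and \eqref{lp}, the expression minimized in \eqref{S}--\eqref{R} is a continuous function of $\theta$ with values in $[0,+\infty]$. An infimum of continuous functions is upper semicontinuous, which proves (LS). For (LI) there are two cases.

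\smallskip\noindent\underline{Case 1:} $\beta=0$. Then $\alpha_k=0$ as well. Given $\psi\in C_c^\infty(Q)$, choose $v_0=\psi$ and $v_i=\nabla v_{i-1}$ for $1\le i\le k-1$. This gives $R_\theta(u)\le\alpha_0\abs{D^\sigma\nabla^ju-\psi}_{p_0}$. By density $R_\theta(u)=0$, and (LI) is trivial.

\smallskip\noindent\underline{Case 2:} $0<\beta\le+\infty$. We may assume that the lower limit $L$ in (LI) is finite and, after passing to a subsequence, that it is a limit. Choose $z_n$ within $1/n$ of the infimum that defines $R_{\theta_n}(u_n)$. Then $\beta_nH^1(z_n)$ is bounded and $\beta_n\to\beta>0$, so $z_n\wto z$ in $H_0^1(Q)$ along a further subsequence.

Fix $0<\tau<1$ and $0<b<\beta$. For all large $n$ we have $\beta_n\ge b$ and
\[
\alpha_{i,n}\abs{\,\cdot\,}_{p_{i,n}}\ge\tau\,\alpha_i\abs{\,\cdot\,}_{p_i},\qquad i=0,\dots,k .
\]
This follows from \eqref{lp} if $\alpha_i>0$, and it is trivial if $\alpha_i=0$. Hence $S_{\theta_n}\ge\tau S_\theta$. By Lemma \ref{lem:frac} and \eqref{wlsc},
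\begin{align*}
L&\ge\liminf_{n\to\infty}\big[\tau S_\theta(D^{\sigma_n}\nabla^ju_n,z_n,D^{s_n}z_n)+bH^1(z_n)\big]\\
&\ge\tau S_\theta(D^\sigma\nabla^ju,z,D^sz)+bH^1(z).
\end{align*}
Letting $\tau\nearrow1$ and $b\nearrow\beta$, we obtain $L\ge R_\theta(u)$.
\end{proof}

\subsection{The training scheme}\label{sec:scheme}

\begin{proposition}\label{prop:cont}
For each $\theta\in\Theta$, the functional $\I_\theta$ has a unique minimizer $u_\theta\in H_0^{j+1}(Q)$. The map $\theta\mapsto u_\theta$ is continuous from $\Theta$ to $L^2(Q)$.
\end{proposition}

\begin{proof}
Let $\theta_n\to\theta$ and $\I_{\theta_n}(u_n)\le\inf\I_{\theta_n}+1/n$. Comparison with the zero function gives $\kappa H^{j+1}(u_n)\le\norm{u_\eta}^2+1$. So every subsequence has a further subsequence that converges to some $u$, weakly in $H_0^{j+1}(Q)$ and, by Rellich's theorem, strongly in $L^2(Q)$. Along it, Proposition \ref{prop:conv} gives
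\[
\I_\theta(u)\le\liminf_{n\to\infty}\I_{\theta_n}(u_n)\le\limsup_{n\to\infty}\I_{\theta_n}(\phi)\le\I_\theta(\phi)\qquad\text{for all }\phi\in H_0^{j+1}(Q).
\]
Thus $u$ minimizes $\I_\theta$. The choice $\theta_n=\theta$ proves existence, and strict convexity proves uniqueness. The choice $u_n=u_{\theta_n}$ then proves continuity.
\end{proof}

By \eqref{same}, the image in \eqref{L2} is well defined, and $u_{\alpha,r,p}=u_{\iota(\alpha,r,p)}$. Let $\widehat\T$ be the closure of $\iota(\T)$ in $\Theta$. The scheme $\widehat\FT$ is
\begin{align}
\text{Level 1. }\quad&\theta_\T\in\argmin\big\{\norm{u_\theta-u_c}^2:\ \theta\in\widehat\T\big\},\tag{$\widehat\FT$-L1}\\
\text{Level 2. }\quad&u_\theta:=\argmin\big\{\I_\theta(u):\ u\in H_0^{j+1}(Q)\big\}.\tag{$\widehat\FT$-L2}
\end{align}
The \emph{parameters} of a structure $\theta$ are $(\alpha,(j+\sigma,k+s),p)$. By \eqref{beta}, the closure adds only two kinds of structures:
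\begin{itemize}
\item those with $\sigma=1$ or $s=1$, which arise when an order increases to an integer;
\item those with $k=1$, $s=0$ and $\beta<+\infty$, which arise when $r_2\searrow1$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\T$ be the box \eqref{box} or a nonempty compact subset of it, and let $u_\eta,u_c\in L^2(Q)$.
\begin{enumerate}[1.]
\item The scheme $\widehat\FT$ has a solution $\theta_\T$. Its parameters $(\alpha_\T,r_\T,p_\T)$ lie in $\T$, and
\[
\norm{u_{\theta_\T}-u_c}^2=\inf\big\{\norm{u_{\alpha,r,p}-u_c}^2:\ (\alpha,r,p)\in\T\big\}.
\]
\item If $(\alpha_\T,r_\T,p_\T)$ is a regular point of $\T$, then it solves $\FT$, and $u_{\theta_\T}=u_{\alpha_\T,r_\T,p_\T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:cont}, the function $\theta\mapsto\norm{u_\theta-u_c}^2$ is continuous on the compact set $\widehat\T$. It attains its minimum at some $\theta_\T$, and this minimum equals the infimum over the dense subset $\iota(\T)$.

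Write $\theta_\T=\lim_n\iota(\xi_n)$ with $\xi_n\in\T$. Then $\xi_n$ converges to the parameters $\xi$ of $\theta_\T$, so $\xi\in\T$. If $\xi$ is regular, then $\iota|_\T$ is continuous at $\xi$ by \eqref{beta}, and hence $\theta_\T=\iota(\xi)$.
\end{proof}

In particular, $\FT$ has a solution on every training ground whose points are all regular. This includes the grounds in which $r$ takes finitely many values, such as the box with $T=1$, and the grounds that contain no integer orders.

\begin{remark}\label{rem:minimal}
No smaller set of images would do. Fix $u_\eta$ and $\T$. Suppose that a set $\mathcal K\subset L^2(Q)$ contains $u_{\alpha,r,p}$ for all $(\alpha,r,p)\in\T$, and that every clean image has a nearest point in $\mathcal K$. For $\theta\in\widehat\T$, the clean image $u_c=u_\theta$ has distance zero from $\mathcal K$ by Proposition \ref{prop:cont}. Hence $u_\theta\in\mathcal K$.
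\end{remark}

\section{A counterexample and insights}\label{sec:counter}

We now show that the limit models are really needed. As in \cite[Remark 2.4]{DFKS}, the clean image will be a limit of reconstructed images. The work is to show that no point of the box reproduces it. Call a function on $Q$ \emph{symmetric} if it is invariant under each reflection $x_i\mapsto1-x_i$.

\begin{theorem}\label{thm:counter}
Let $\T$ be the box \eqref{box} with $T\ge2$. Let $f\in L^2(Q)\setminus H_0^2(Q)$ be symmetric, for example the indicator function of $(1/4,3/4)^N$. Put $u_\eta:=\lambda f$, and let $u_c$ be the minimizer in $H_0^2(Q)$ of
\begin{equation}\label{limit}
\norm{u-u_\eta}^2+T\abs{\nabla^2u}_1+\kappa H^2(u).
\end{equation}
Then, for all sufficiently large $\lambda$, the scheme $\FT$ has no solution.
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{lem:ray}
Let $\theta\in\Theta$ and $u=u_\theta$. Then
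\[
0\le2\langle u_\eta-u,u\rangle-q\kappa H^{j+1}(u)\le\alpha_0\abs{D^\sigma\nabla^ju}_{p_0}.
\]
The second inequality is an equality if $k=1$ and $\beta=+\infty$.
\end{lemma}

\begin{proof}
Call the middle term $E$ and the right-hand term $M$. The function $g(t):=R_\theta(tu)$ is convex and has its minimum at $t=0$. It is $M$-Lipschitz, since $u$ enters only the first term of \eqref{S}. So its subgradients at $t=1$ lie in $[0,M]$. The remaining terms of $\I_\theta(tu)$ have derivative $-E$ at $t=1$. As $t=1$ minimizes $\I_\theta(tu)$, the number $E$ is a subgradient of $g$ there. If $k=1$ and $\beta=+\infty$, then $g(t)=M\abs{t}$, so $E=M$.
\end{proof}

\begin{lemma}\label{lem:strict}
If $u\in H_0^2(Q)$ is symmetric and nonzero, then $\abs{D^\sigma\nabla u}_1<\abs{\nabla^2u}_1$ for all $\sigma\in[0,1)$.
\end{lemma}

\begin{proof}
Let $t:=1-\sigma\in(0,1]$. Each function $h:=\abs{\partial_i\partial_lu}$ is symmetric. By Fubini's theorem, symmetry and the concavity of $y\mapsto y^t$,
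\begin{equation}\label{contract}
\int_QI_i^th\,dx=\int_Q\frac{(1-x_i)^t}{\Gamma(1+t)}\,h\,dx=\int_Q\frac{x_i^t+(1-x_i)^t}{2\,\Gamma(1+t)}\,h\,dx\le\frac{2^{-t}}{\Gamma(1+t)}\int_Qh\,dx .
\end{equation}
The function $\log\Gamma$ is convex and has slope $-\gamma$ at $1$, where $\gamma=0.577\ldots<\log2$ is Euler's constant. Hence $\Gamma(1+t)\ge e^{-\gamma t}>2^{-t}$. Now sum over $i$ and $l$, and use $c_\sigma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Take $\alpha=(T,0,\dots,0)$, $p=(1,\dots,1)$ and $r_n=(2-1/n,1)$. The structures $\iota(\alpha,r_n,p)$ converge to a structure $\theta_*$ with $j=k=\sigma=1$, $s=0$ and $\beta=+\infty$. The functional $\I_{\theta_*}$ is \eqref{limit}, so $u_c=u_{\theta_*}$, and the MAV is zero by Proposition \ref{prop:cont}. Write $u:=u_c$. By uniqueness $u$ is symmetric, and Lemma \ref{lem:ray} gives
\begin{equation}\label{identity}
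2\langle u_\eta-u,u\rangle=T\abs{\nabla^2u}_1+q\kappa H^2(u).
\end{equation}
Suppose that $\FT$ has a solution. Then $u=u_\theta$ for some $\theta=(j,k,\sigma,\dots)\in\iota(\T)$, and in particular $\sigma<1$.

\smallskip\noindent\underline{Step 1.} We claim that, with $K:=NT/\kappa$,
\begin{equation}\label{reverse}
u\in H_0^3(Q)\quad\text{and}\quad\norm{\nabla^3u}^q\le K\norm{\nabla^2u}+\norm{\nabla^2u}^q .
\end{equation}
If $j=1$, then Lemma \ref{lem:ray} for $\theta$, together with \eqref{identity} and \eqref{lp}, gives $T\abs{\nabla^2u}_1\le T\abs{D^\sigma\nabla u}_1$. By Lemma \ref{lem:strict} we have $u=0$, and \eqref{reverse} holds. If $j\ge2$, then $u\in H_0^3(Q)$. By \eqref{poincare}, Lemma \ref{lem:ray}, \eqref{identity} and \eqref{lp},
\[
q\kappa H^3(u)\le q\kappa H^{j+1}(u)\le2\langle u_\eta-u,u\rangle\le NT\norm{\nabla^2u}+q\kappa H^2(u),
\]
which again gives \eqref{reverse}.

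\smallskip\noindent\underline{Step 2.} We claim that
\begin{equation}\label{bound}
\norm{\nabla^2u}\le K\ \text{ if }q=2,\qquad\norm{\nabla^2u}\le(K+1)^2\lambda\norm{f}\ \text{ if }q=1 .
\end{equation}
For $q=2$, \eqref{reverse} and \eqref{poincare} give $(\pi^2-1)\norm{\nabla^2u}\le K$. For $q=1$, extend $u$ by zero. Plancherel's theorem, H\"older's inequality and \eqref{reverse} give
\[
\norm{\nabla^2u}^3\le\norm{u}\,\norm{\nabla^3u}^2\le(K+1)^2\norm{u}\,\norm{\nabla^2u}^2 ,
\]
and $\norm{u}\le\norm{u_\eta}=\lambda\norm{f}$ because the right side of \eqref{identity} is nonnegative.

\smallskip\noindent\underline{Step 3.} Let $\phi\in C_c^\infty(Q)$. Comparing $u$ with $u\pm\phi$ in \eqref{limit}, we get
\[
\pm2\langle\lambda f-u,\phi\rangle\le\norm{\phi}^2+T\abs{\nabla^2\phi}_1+\kappa\big[H^2(u\pm\phi)-H^2(u)\big].
\]
The bracket is at most $\norm{\nabla^2\phi}$ if $q=1$. By \eqref{bound}, it is at most $2K\norm{\nabla^2\phi}+\norm{\nabla^2\phi}^2$ if $q=2$. Thus $\abs{\langle f-u/\lambda,\phi\rangle}\le C_\phi/\lambda$, with $C_\phi$ independent of $\lambda$.

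If $\FT$ had a solution along a sequence $\lambda\to\infty$, then $u/\lambda$ would converge to $f$ in the sense of distributions. By \eqref{bound} it would also be bounded in $H_0^2(Q)$. This forces $f\in H_0^2(Q)$, a contradiction.
\end{proof}

\begin{remark}
The counterexample does not depend on how the primal derivative is read at integer $r_1$. Suppose that $\nabla^ju$ is used there instead of $D^0\nabla^ju=(\nabla^ju/N,\dots,\nabla^ju/N)$. Lemma \ref{lem:ray} holds with the same replacement, and only the case $r_1=1$ of Step 1 changes. There $\partial_iu=I_i^1\partial_i\partial_iu$, so \eqref{contract} with $t=1$ gives $\abs{\nabla u}_1\le\frac12\abs{\nabla^2u}_1$. This takes the place of Lemma \ref{lem:strict}.
\end{remark}

The example also locates a gap in \cite{LL2}. The liminf inequality of \cite[Theorem 3.29]{LL2} fails when $r_1\nearrow2$, since the approximating functionals do not control the term $\kappa H^3$ of the asserted limit. In practice, a search that drifts toward an integer order from below should be completed with the penalty of the interval it comes from, as $\widehat\FT$ does.

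\end{document}
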